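\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Sources Give Valid Optimal Transport Intervals?\\ A $\ln 2$ Law for the Bootstrap of the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Optimal transport confidence intervals couple a discrete source with a bootstrap distribution and discard the outer atoms of the source. We ask how much mass may be discarded if the percentile interval for the mean is to be valid for all independent symmetric observations. No moments are assumed, so the bootstrap need not be consistent. Discarding mass $u$ on one side leads to a worst-case error of order $u^{\ln 2}$ on that side. With Poisson resampling, the error is at most $(10u)^{\ln 2}$ at every sample size. If the endpoint is moved to the barycenter of the discarded mass, the bound becomes $u^{\ln 2}$, and both its exponent and its constant are optimal. For example, tails of $5\%$ then give a worst-case coverage between $74.9\%$ and $75\%$. The same bounds hold for Efron's bootstrap up to a remainder that vanishes uniformly over the model. The proofs rest on an inequality between the bootstrap and Fisher's sign-flip test that holds for every data set.
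\end{abstract}

\section{Introduction}

A bootstrap interval is usually justified by showing that the bootstrap distribution is close to the sampling distribution. In small samples or under heavy tails it may not be close, and the interval may cover too rarely. \citet{VBS} propose a remedy based on optimal transport (OT). They couple a source $Q$ having finitely many atoms with the bootstrap distribution, keep a central set $\C$ of atoms, and report the convex hull of the points that receive mass from $\C$. In their simulations the percentile version performs best. They leave the optimal choice of source open.

Their finite-sample bounds take the replicates to follow the true sampling distribution. For real bootstrap replicates, the unknown Kolmogorov distance between the two distributions has to be added. This suggests the following question.
\begin{quote}
\emph{Can the choice of source alone make the interval valid, however poor the bootstrap approximation is? If so, which sources achieve this?}
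\end{quote}
For the mean, some restriction on the data is unavoidable \citep{BS}. We assume only that the observations are independent and symmetric about the parameter.

On the line, the source enters through the masses lying to the left and to the right of $\C$. Let $u$ be one of them. We show that the worst-case probability of missing the parameter on the corresponding side has order
\[
u^{\ln 2}=u^{0.693\ldots}.
\]
Thus valid sources exist, and an error of $\alpha$ requires discarded masses of order $\alpha^{1/\ln 2}=\alpha^{1.44\ldots}$. The result also applies to the ordinary percentile interval with tail levels $u$.

The exponent has a simple origin. The $k$ observations farthest from the center all lie to its right with probability $2^{-k}$, whereas a resample omits all of them with probability only about $e^{-k}$. The work is to prove that no symmetric law does substantially worse.

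A discrete source also offers a second endpoint, namely the barycenter of the mass transported from the discarded atoms. For this endpoint and Poisson resampling, the bound is $u^{\ln 2}$ at every sample size. It is attained in the limit as $u$ decreases to any $e^{-k}$ with $1\le k\le n$.

\paragraph{Related Works}
Exact inference under symmetry goes back to the sign-flip test of \citet{Fisher} and the typical values of \citet{Hartigan}. \citet{Efron69} asked how a procedure designed for another model, Student's test, behaves under symmetry alone. The Gaussian tail turned out to be correct up to a constant factor \citep{Pinelis}, and the best factor was found by \citet{BD}. We answer the corresponding question for the percentile bootstrap, where the exponent itself changes.

Inconsistency of the bootstrap of the mean under heavy tails was established by \citet{Athreya} and \citet{Knight}. Our lower bound uses domination by the extreme observations, a regime studied by \citet{Hall}. \citet{WYZ} compute the exact coverage of bootstrap intervals in particular problems, including the median of a symmetric law. \citet{ABR} and \citet{Zinovev} construct non-asymptotic regions for a mean from sign-flipped residuals. The coverage bounds of \citet{PK} and \citet{Huang} involve a distance that is small under bootstrap consistency or approximate invariance. We know of no earlier determination of the order of the worst-case error of the percentile interval for the mean over symmetric laws.

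Our main induction follows the pattern of the sumset inequality on the cube of \citet{Woodall} and \citet{HS}. The weighted inequality that we need is false for general sets, but we show that it holds for halfspaces. Tail barycenters are known as conditional values-at-risk \citep{RU} and as endpoints of zonoid regions \citep{KM}.

Section~\ref{sec:problem} defines the intervals. Section~\ref{sec:bounds} proves the coverage bounds. Section~\ref{sec:choices} treats length and the choice of source, and Section~\ref{sec:numbers} gives numerical consequences. Section~\ref{sec:concl} lists what remains open. Lemmas are proved in the Appendix.

\section{The Statistical Problem and Two Transport Intervals}\label{sec:problem}

\subsection{Model and Resampling}

\begin{assumption}[Symmetry]\label{ass}
The variables $X_1,\dots,X_n$ are independent, and each $X_i-\theta_0$ has the same law as $\theta_0-X_i$.
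\end{assumption}

The laws may differ and may have atoms. Write $X^\circ=(X_i-\theta_0)_{i\le n}$. A resample is described by a vector $N=(N_1,\dots,N_n)$ of multiplicities, independent of the data. We consider two schemes.
\begin{itemize}
\item \emph{Efron resampling} makes $n$ uniform draws with replacement, so $N$ is multinomial.
\item \emph{Poisson resampling} makes a Poisson$(n)$ number of such draws, so the $N_i$ are independent Poisson$(1)$ variables.
\end{itemize}
For a candidate value $\theta$, let $F_\theta$ be the distribution function of $\sum_iN_i(X_i-\theta)$ given the data. This sum has the sign of the resample mean minus $\theta$, and it remains defined for an empty resample. We use the exact resampling law until Section~\ref{sec:source}, which treats finitely many replicates.

\subsection{Endpoints from the Transport Plan}

Let $Q$ have finite support, and let $\C$ be a nonempty set of its atoms. Define the \emph{tail masses}
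\[
u_-=Q\big((-\infty,\min\C)\big),\qquad u_+=Q\big((\max\C,\infty)\big).
\]
For quadratic cost, the optimal plan from $Q$ to $F_\theta$ is the law of $(F_Q^{-1}(t),F_\theta^{-1}(t))$ with $t$ uniform on $(0,1)$. The points that receive mass from $\C$ therefore have a closed convex hull with ends $F_\theta^{-1}(u_-+)$ and $F_\theta^{-1}(1-u_+)$. The \emph{OT interval} is
\[
\mathcal I_Q=\big\{\theta:\ F_\theta^{-1}(u_-+)\le0\le F_\theta^{-1}(1-u_+)\big\}.
\]
Under Efron resampling this is the percentile version of Algorithm~1 of \citet{VBS}.

When $u_\pm>0$, we may use instead the barycenters of the mass sent from the two groups of discarded atoms. This gives the \emph{barycentric interval}
\[
\bar{\mathcal I}_Q=\Big\{\theta:\ \frac1{u_-}\int_0^{u_-}F_\theta^{-1}(t)\,dt\le0\le\frac1{u_+}\int_{1-u_+}^1F_\theta^{-1}(t)\,dt\Big\}\ \supseteq\ \mathcal I_Q .
\]
Both sets are intervals, because $F_\theta^{-1}(t)$ is nonincreasing in $\theta$. Under Efron resampling, the ends of $\bar{\mathcal I}_Q$ are the averages of the lowest fraction $u_-$ and the highest fraction $u_+$ of the bootstrap means.

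For a fixed $x\in\R^n$ and $u\in(0,1)$, put
\begin{equation}\label{eq:Ub}
U(x)=\PP\big(\ip Nx\le0\big),\qquad
b_u(x)=\min\Big\{\frac{\E[g\ip Nx]}{\E g}:\ 0\le g\le1,\ \E g\ge u\Big\}.
\end{equation}
Here $g$ may depend on $N$ and on auxiliary randomness. The minimum is attained by placing $g$ on the lowest fraction $u$ of the values. Hence $b_u(X^\circ)$ is the left barycenter at $\theta_0$, and
\begin{equation}\label{eq:sandwich}
b_u(X^\circ)>0\ \Rightarrow\ U(X^\circ)<u\ \Rightarrow\ F_{\theta_0}^{-1}(u+)>0\ \Rightarrow\ U(X^\circ)\le u .
\end{equation}
Taking suprema over all laws that satisfy Assumption~\ref{ass}, define the one-sided errors
\[
\bar R_n(u)=\sup\PP\big(b_u(X^\circ)>0\big)\ \le\ R_n(u)=\sup\PP\big(U(X^\circ)\le u\big).
\]
The other side is handled by reflecting the data, so
\[
\PP(\theta_0\notin\mathcal I_Q)\le R_n(u_-)+R_n(u_+),\qquad
\PP(\theta_0\notin\bar{\mathcal I}_Q)\le\bar R_n(u_-)+\bar R_n(u_+).
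\]

\subsection{Two Known Facts}

Let $B_1,\dots,B_n$ be independent and uniform on $\{0,1\}$, and set
\[
H(x)=\PP\big(\ip Bx\le0\big).
\]
This is the fraction of sign vectors $\epsilon$ with $\sum\epsilon_ix_i\ge\sum x_i$, that is, the $p$-value of Fisher and Hartigan. Conditioning on the absolute values shows that, under Assumption~\ref{ass},
\begin{equation}\label{eq:fisher}
\PP\big(H(X^\circ)\le t\big)\le t\qquad\text{for all }t\ge0 .
\end{equation}

We also use a fourth-moment inequality \citep{HLNZ,Veraar}. If $\E Z=0$ and $\E Z^4\le\kappa(\E Z^2)^2<\infty$ with $\kappa\ge1$, then
\begin{equation}\label{eq:fourth}
\PP(Z\le0)\ge\frac{2\sqrt3-3}{\kappa}>\frac{0.46}{\kappa}.
\end{equation}
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Coverage without Bootstrap Consistency}\label{sec:bounds}

\subsection{Finite-Sample Bounds}

We pass from $B$ to $N$ through an intermediate weight. Let $\nu_p$ be the law on $\{0,1,2\}$ with masses $p$, $1-2p$, $p$. The first step uses an elementary inequality.

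\begin{lemma}\label{lem:two}
Let $1/(2\ln2)\le\tau<1$. For $0\le s\le r\le1$,
\[
(1+r)^\tau(1+s)^\tau\le1+(4^\tau-2)\,r^\tau+(rs)^\tau .
\]
\end{lemma}

\begin{proposition}[Halfspace Inequality]\label{prop:half}
Let $1/4<p\le1/e$, and define $\tau$ by $4^{-\tau}=p$. Let $V_1,\dots,V_n$ be independent with law $\nu_p$. For all $x\in\R^n$ and $t,t'\in\R$,
\begin{equation}\label{eq:half}
\PP\big(\ip Vx\le t+t'\big)\ge\PP\big(\ip Bx\le t\big)^\tau\,\PP\big(\ip Bx\le t'\big)^\tau .
\end{equation}
In particular, $\PP(\ip Vx\le0)\ge H(x)^{\log_2(1/p)}$.
\end{proposition}

\begin{proof}
The substitutions $B_i\mapsto1-B_i$ and $V_i\mapsto2-V_i$ preserve the laws. They change the sign of $x_i$ and shift each of $t,t'$ by $-x_i$. We may therefore assume that all $x_i\ge0$.

We use induction on $n$. For $n=0$ the probabilities are indicators and the claim is clear. For the induction step, let $G$ and $K$ be the distribution functions of $\sum_{i<n}B_ix_i$ and $\sum_{i<n}V_ix_i$. Put
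\[
a_j=G(t-jx_n),\qquad a_j'=G(t'-jx_n),\qquad j=0,1 .
\]
Then $a_1\le a_0$ and $a_1'\le a_0'$. The right side of \eqref{eq:half} equals $p\,(a_0+a_1)^\tau(a_0'+a_1')^\tau$, so we may assume $a_0a_0'>0$. Since $(1-2p)/p=4^\tau-2$, the left side equals
\[
p\big\{K(t+t')+(4^\tau-2)K(t+t'-x_n)+K(t+t'-2x_n)\big\}.
\]
Apply the induction hypothesis to each term. In the middle term, $x_n$ can be subtracted from either threshold. This gives the lower bound
\[
p\big\{(a_0a_0')^\tau+(4^\tau-2)\max(a_1a_0',a_0a_1')^\tau+(a_1a_1')^\tau\big\}.
\]
Factor out $(a_0a_0')^\tau$ and apply Lemma~\ref{lem:two}, with $r$ the larger and $s$ the smaller of $a_1/a_0$ and $a_1'/a_0'$.
\end{proof}

The second step is that $\nu_{1/e}$ is exactly the law of a conditional mean of a Poisson weight.

\begin{lemma}[Poisson Coupling]\label{lem:poisson}
A Poisson$(1)$ variable $N_1$ can be coupled with $V_1\sim\nu_{1/e}$ so that $N_1=V_1$ on $\{V_1\le1\}$, while given $V_1=2$ the difference $N_1-2$ has mean $0$, variance $e-2$ and fourth moment $6e-14$.
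\end{lemma}

\begin{theorem}[Comparison with the Sign-Flip Test]\label{th:compare}
Under Poisson resampling, for every $n$ and every $x\in\R^n$,
\[
b_u(x)\le0\quad\text{whenever }u\le H(x)^{1/\ln2},
\qquad\text{and}\qquad
U(x)\ge\tfrac1{10}\,H(x)^{1/\ln2}.
\]
\end{theorem}

\begin{proof}
Take independent pairs $(N_i,V_i)$ as in Lemma~\ref{lem:poisson}, so that $\E[N\mid V]=V$. By Proposition~\ref{prop:half} with $p=1/e$, the event $A=\{\ip Vx\le0\}$ has probability at least $H(x)^{1/\ln2}$. Moreover,
\[
\E\big[\mathbf 1_A\ip Nx\big]=\E\big[\mathbf 1_A\ip Vx\big]\le0 .
\]
Taking $g=\mathbf 1_A$ in \eqref{eq:Ub} proves the first claim.

Given $V$, the variable $Z=\ip{N-V}x$ is a sum of independent centered terms. Each term either vanishes or has kurtosis $(6e-14)/(e-2)^2<4.5$. Expanding the fourth power gives $\E[Z^4\mid V]\le4.5\,\E[Z^2\mid V]^2$. By \eqref{eq:fourth}, $\PP(Z\le0\mid V)\ge1/10$. Since $\ip Nx\le0$ on $A\cap\{Z\le0\}$, the second claim follows.
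\end{proof}

\begin{theorem}[Upper Bounds for the Non-Coverage Probability]\label{th:main}
Under Poisson resampling, for every $n\ge1$ and $u\in(0,1)$,
\[
\bar R_n(u)\le u^{\ln2},\qquad R_n(u)\le(10u)^{\ln2}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:compare}, $b_u(x)>0$ implies $H(x)<u^{\ln2}$, and $U(x)\le u$ implies $H(x)\le(10u)^{\ln2}$. Now apply \eqref{eq:fisher}.
\end{proof}

\begin{remark}
The model enters only through \eqref{eq:fisher}. The bounds therefore persist when $X_i-\theta$ is replaced by any scores that are independent and symmetric at $\theta_0$. Examples are Huber's location scores, and the scores of a regression through the origin with symmetric heteroscedastic errors.
\end{remark}

\subsection{Sharpness}

Let $\omega_k=\PP(N_1=\dots=N_k=0)$. This is $e^{-k}$ for Poisson resampling and $(1-k/n)^n<e^{-k}$ for Efron resampling.

\begin{proposition}[Lower Bound]\label{prop:lower}
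Let $X_i=\theta_0+\epsilon_ie^{\sigma Z_i}$, where the $\epsilon_i$ are uniform signs, the $Z_i$ are standard normal, and all are independent. Under either scheme, if $1\le k\le n$ and $\omega_k<u<1$, then
\[
\liminf_{\sigma\to\infty}\PP\big(b_u(X^\circ)>0\big)\ge2^{-k}.
\]
Consequently $\bar R_n(u)\ge\frac12u^{\ln2}$ whenever $e^{-n}<u<1$.
\end{proposition}

\begin{proof}
Relabel the data so that the absolute values of $X^\circ$ are $a_1>\dots>a_n$, and put $a_{n+1}=0$. The first $k$ signs are positive with probability $2^{-k}$, independently of the $a_i$. On that event,
\[
\ip N{X^\circ}\ge a_k\sum_{i\le k}N_i-a_{k+1}\sum_{i\le n}N_i .
\]
Let $c$ be the mean of the lowest fraction $u$ of the law of $\sum_{i\le k}N_i$. It is positive because $u>\omega_k$. By \eqref{eq:Ub}, $b_u(X^\circ)\ge c\,a_k-na_{k+1}/u$. Since $a_{k+1}/a_k\to0$ almost surely as $\sigma\to\infty$, the first claim follows. For the second, take $k=\lfloor\ln(1/u)\rfloor+1$.
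\end{proof}

The same laws serve for both sides. Left and right misses are disjoint, so the two lower bounds add. Combining Proposition~\ref{prop:lower} with Theorem~\ref{th:main} gives the following.

\begin{corollary}[Optimality of Exponent and Constant]
Under Poisson resampling, for $1\le k\le n$,
\[
\lim_{u\downarrow e^{-k}}\bar R_n(u)=2^{-k}.
\]
For $e^{-n}<u<1$, both $\bar R_n(u)$ and $R_n(u)$ lie between $\frac12u^{\ln2}$ and $5u^{\ln2}$.
\end{corollary}

\begin{remark}
The constant $1$ fails for the OT interval itself. Use Poisson resampling with $n=3$ and absolute values $(a,1,1)$, where $a$ is large. For three of the eight sign patterns, $U\le e^{-1}\PP(N_2\le N_3)+o(1)<0.241$. Yet $3/8>0.241^{\ln2}=0.3729\ldots$
\end{remark}

\begin{remark}
It is essential that a resample can omit observations. The proof of Proposition~\ref{prop:lower} works for any exchangeable nonnegative weights with mean one. If the weights are strictly positive, as in the Bayesian bootstrap, then $\omega_1=0$. Every source with positive tail masses then has worst-case coverage zero.
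\end{remark}

\subsection{Efron Resampling}

The second inequality of Theorem~\ref{th:compare} fails for multinomial weights, whatever constant replaces $1/10$. To see this, let $x$ have $k$ entries equal to $n/2$ and all others equal to $-1$. As $n\to\infty$,
\[
U(x)\to(1+k)e^{-k},\qquad H(x)\to(1+k/2)2^{-k},
\]
and the limit of $U/H^{1/\ln2}$ tends to zero with $k$. The coverage bounds nevertheless carry over, by means of two couplings.

\begin{lemma}[Multinomial Coupling]\label{lem:major}
Let $1/n\le\eta\le1/100$ and $p=1/e-5\eta$. On one probability space there exist a multinomial vector $N$, a vector $V\sim\nu_p^{\otimes n}$, a $\sigma$-field $\mathcal F\supseteq\sigma(V)$ and an event $G\in\mathcal F$ such that $\PP(G^c)\le7e^{-2n\eta^2}$ and, on $G$, $\E[N\mid\mathcal F]$ is a positive multiple of $V$.
\end{lemma}

\begin{lemma}[Stability in the Resample Size]\label{lem:stable}
Let $U^{\mathrm E}$ and $U^{\mathrm P}$ denote $U$ under Efron and Poisson resampling. Under Assumption~\ref{ass},
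\[
\E\big|U^{\mathrm E}(X^\circ)-U^{\mathrm P}(X^\circ)\big|\le Cn^{-1/6}.
\]
\end{lemma}

\begin{theorem}[Upper Bounds for Efron Resampling]\label{th:efron}
Under Efron resampling, for all $n\ge2$ and $u\in(0,1)$,
\[
\bar R_n(u)\le u^{\ln2}+C\sqrt{\frac{\ln n}n},\qquad R_n(u)\le(10u)^{\ln2}+Cn^{-1/15}.
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Apply Lemma~\ref{lem:major} with $\eta=\sqrt{\ln n/n}$, and let $A=G\cap\{\ip Vx\le0\}$. Then $A\in\mathcal F$, so $\E[\mathbf 1_A\ip Nx]\le0$. By Proposition~\ref{prop:half},
\[
\PP(A)\ge H(x)^{1/s}-7n^{-2},\qquad s=\frac1{\log_2(1/p)}\in\big[\tfrac12,\ln2\big].
\]
If $b_u(x)>0$, then $\PP(A)<u$. Hence \eqref{eq:fisher} gives
\[
\bar R_n(u)\le(u+7n^{-2})^s\le u^s+C/n .
\]
We have $\ln2-s\le C\eta$, and $u^{1/2}\ln(1/u)$ is bounded on $(0,1)$. The mean value theorem gives $u^s\le u^{\ln2}+C\eta$, which proves the first bound.

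For $t>0$, Theorem~\ref{th:main}, Lemma~\ref{lem:stable} and Markov's inequality give
\[
R_n(u)\le\big(10(u+t)\big)^{\ln2}+\frac{Cn^{-1/6}}t\le(10u)^{\ln2}+(10t)^{\ln2}+\frac{Cn^{-1/6}}t .
\]
The choice $t=n^{-1/10}$ proves the second bound.
\end{proof}

The remainders in Theorem~\ref{th:efron} dominate when $u$ is very small. The next result has no additive remainder and identifies the error on the logarithmic scale, uniformly in $n$.

\begin{theorem}[Joint Dependence on Level and Sample Size]\label{th:joint}
Let $K=n(1-u^{1/n})$. Under Efron resampling, for all $n\ge1$ and $u\in(0,1)$,
\[
2^{-K-1}\le\bar R_n(u)\le R_n(u)\le2^{-K+C(1+K)^{3/4}}.
\]
\end{theorem}

The proof uses exponential tilting of the resampling probabilities, a device brought to the bootstrap by \citet{Efron81}.

\begin{lemma}[Tilting Bounds]\label{lem:tilt}
For $x\in\R^n$, let $k(x)=n-\inf_{\lambda\ge0}\sum_ie^{-\lambda x_i}$. Then $H(x)\le2^{-k(x)}$. Under Efron resampling,
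\[
n\big(1-U(x)^{1/n}\big)\le k(x)+C\big(1+k(x)\big)^{3/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:joint}]
The lower bound is Proposition~\ref{prop:lower} with $k=\lfloor K\rfloor+1\le n$. If $U(x)\le u$, Lemma~\ref{lem:tilt} gives $k(x)\ge K-C(1+K)^{3/4}$, and therefore $H(x)\le2^{-K+C(1+K)^{3/4}}$. Now apply \eqref{eq:fisher}.
\end{proof}

\section{Length and Choice of the Source}\label{sec:choices}

\subsection{Length of the Calibrated Interval}

Take a source with three atoms of masses $u$, $1-2u$, $u$, and let $\C$ be the middle atom. Choose
\begin{equation}\label{eq:rule}
u=(\alpha/2)^{1/\ln2}.
\end{equation}
Under Poisson resampling, $\bar{\mathcal I}_Q$ then has coverage at least $1-\alpha$ for every $n$. It is bounded as soon as $u>e^{-n}$, that is, $\alpha>2^{1-n}$. Under Efron resampling its coverage is at least $1-\alpha-o(1)$, uniformly over the model.

The price of this calibration for well-behaved data is easy to compute. Let $\phi$ be the standard normal density and $z_u$ its upper $u$-quantile.

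\begin{proposition}[Asymptotic Length]
Let the $X_i$ be i.i.d.\ with variance $\sigma^2\in(0,\infty)$, and let $u_\pm=u$. Under Efron resampling, $\sqrt n$ times the length of $\bar{\mathcal I}_Q$ converges almost surely to $2\sigma\phi(z_u)/u$.
\end{proposition}

\begin{proof}
The bootstrap law of the centered mean, scaled by $\sqrt n$, converges almost surely to $\mathcal N(0,\sigma^2)$ in quadratic Wasserstein distance \citep{BF}. The quantile functions thus converge in $L^2(0,1)$, and so do their integrals over $(0,u)$ and $(1-u,1)$.
\end{proof}

With \eqref{eq:rule}, the limiting ratio to the length of the normal interval is $\phi(z_u)/(uz_{\alpha/2})$. It is about $1.56$ for $\alpha=0.1$, and it tends to $(\ln2)^{-1/2}\approx1.20$ as $\alpha\to0$.

\subsection{Data-Driven Sources and Finitely Many Replicates}\label{sec:source}

Both intervals grow when the tail masses decrease. Our upper bounds at level $u$ therefore hold for any data-driven source whose tail masses never exceed $u$. The rule of \citet{VBS} has this property with $u=\alpha/2$.

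Now replace $F_\theta$ by the empirical distribution of $m$ conditionally independent replicates. For a left tail mass $u\in[0,1)$, the left end of the transported set is the order statistic of rank $j=\lfloor mu\rfloor+1$. Let $R_{n,m}(u)$ be the worst-case probability that this order statistic is positive at $\theta_0$.

\begin{corollary}[Finitely Many Replicates]\label{cor:m}
Let $v=j/(m+1)$. Under Poisson resampling, $R_{n,m}(u)\le(10v)^{\ln2}$. Under Efron resampling, the same bound holds with the remainder $Cn^{-1/15}$. Under either scheme,
\[
\liminf_{n\to\infty}R_{n,m}(u)\ge0.4\,v^{\ln2}.
\]
\end{corollary}

\begin{proof}
The order statistic is positive exactly when fewer than $j$ replicates are nonpositive. This has probability $\PP(U(X^\circ)<\beta)$, where $\beta\sim\mathrm{Beta}(j,m+1-j)$ is independent of the data and has mean $v$. The upper bounds follow from Theorems~\ref{th:main} and~\ref{th:efron} and Jensen's inequality.

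Put $s=\ln2$. Proposition~\ref{prop:lower}, \eqref{eq:sandwich} and Fatou's lemma give
\[
R_{n,m}(u)\ge\tfrac12\E\big[\beta^s\mathbf 1_{\beta>e^{-n}}\big].
\]
Since $\E\beta^2\le2v^2$, H\"older's inequality gives $\E\beta^s\ge v^{2-s}/(\E\beta^2)^{1-s}\ge2^{s-1}v^s>0.8\,v^s$.
\end{proof}

Every OT interval lies within the one obtained for $u_\pm=0$, which uses the range of the replicates. Hence validity at level $1-\alpha$ for all $n$ requires $m$ to be at least of order $\alpha^{-1/\ln2}$, however the source is selected.

\section{Finite-Sample Illustrations}\label{sec:numbers}

The numbers in this section are evaluations of proved bounds and involve no simulation. Table~\ref{tab} uses tail masses just above $e^{-3},\dots,e^{-7}$, where the upper and lower bounds are closest.

\begin{table}[htb]
\centering
\caption{Worst-case coverage under Poisson resampling, for $u_\pm=u$ and $n\ge7$}\label{tab}
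\begin{tabular}{lccccc}
\toprule
Tail mass $u$ & 0.05 & 0.02 & 0.007 & 0.0025 & 0.001\\
\midrule
Upper bound, both intervals & 0.750 & 0.875 & 0.938 & 0.969 & 0.985\\
Lower bound, barycentric interval & 0.749 & 0.867 & 0.935 & 0.968 & 0.983\\
Lower bound, OT interval & -- & 0.344 & 0.683 & 0.844 & 0.917\\
\bottomrule
\end{tabular}
\end{table}

Consider next the smallest design of \citet{VBS}, with Efron resampling, $n=5$, $m=1000$ and $\alpha=0.1$. Take the laws of Proposition~\ref{prop:lower} and let $\sigma\to\infty$. If all five signs are positive, every replicate exceeds $\theta_0$. If only the observation nearest to $\theta_0$ has a negative sign, a replicate exceeds $\theta_0$ unless it repeats that observation five times. Counting both sides, the limiting probability that the range of the replicates misses $\theta_0$ is at least
\[
\tfrac1{16}\big\{1+(1-5^{-5})^{1000}\big\}>0.107 .
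\]
In this design, no source gives the percentile OT interval $90\%$ coverage over all symmetric laws, even if it is chosen from the data.

\section{Conclusion and Discussion}\label{sec:concl}

Under symmetry, a suitable source can take the place of bootstrap consistency. The required correction raises the tail level to the power $1/\ln2$. If symmetry is known to hold, Hartigan's interval is already exact and remains the natural choice. Our results describe what the bootstrap guarantees although it makes no use of the symmetry.

Three questions remain open. The factor $10$ in Theorem~\ref{th:main} comes from a fourth-moment bound and is presumably not optimal. For Efron resampling, we do not know whether $\bar R_n(u)\le2^{-n(1-u^{1/n})}$ holds without a correction term; Proposition~\ref{prop:lower} shows that such a bound would be sharp. Finally, we have not treated the basic and studentized intervals, whose exponents may differ.

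\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:two}}

The map $z\mapsto(1+z^{1/\tau})^\tau$ is convex on $[0,\infty)$, since it is the $\ell^{1/\tau}$ norm of $(1,z)$. As functions of $s^\tau$, the left side of the lemma is therefore convex and the right side is affine. It suffices to check $s=0$ and $s=r$.

For $s=0$, the same convexity in $r^\tau$ reduces the claim to $r=0$ and $r=1$. The first case is an equality. The second reads $2^\tau\le4^\tau-1$, and it holds because $2^\tau\ge\sqrt e>(1+\sqrt5)/2$.

For $s=r$, put $\gamma=2\tau\in(1,2)$. The claim becomes
\begin{equation}\label{eq:diag}
(1+r)^\gamma\le1+(2^\gamma-2)r^{\gamma/2}+r^\gamma .
\end{equation}
This inequality is known \citep[see][]{Jameson}, and we include a short proof. By scaling, $a^\gamma=c_\gamma\int_0^\infty(e^{-at}-1+at)\,t^{-1-\gamma}dt$ for $a\ge0$, with $c_\gamma>0$. Hence
\[
D(a,b):=(a+b)^\gamma-a^\gamma-b^\gamma=c_\gamma\int_0^\infty(1-e^{-at})(1-e^{-bt})\,t^{-1-\gamma}dt .
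\]
The Cauchy--Schwarz inequality gives $D(1,r)\le\sqrt{D(1,1)D(r,r)}=(2^\gamma-2)r^{\gamma/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

Set $V_1=0$ if $N_1=0$, and $V_1=2$ if $N_1\ge2$. If $N_1=1$, set $V_1=1$ with probability $e-2$ and $V_1=2$ otherwise. Then $V_1\sim\nu_{1/e}$, and for every integer $j\ge1$,
\[
\E\big[(N_1-2)^j\mid V_1=2\big]=e\,\E(N_1-2)^j-(-2)^j-(e-2)(-1)^j .
\]
The first four moments of $N_1$ are $1,2,5,15$. Thus $\E(N_1-2)^j$ equals $-1,2,7$ for $j=1,2,4$. The conditional moments are $0$, $e-2$ and $6e-14$. \qed

\subsection{Proof of Lemma~\ref{lem:major}}

Let $v$ and $w$ be the decreasing rearrangements of a $\nu_p^{\otimes n}$ vector and of an independent multinomial vector. Let $d_0,d_2$ count the zeros and the twos of $v$. Let $D_0,D_2$ count the zeros and the entries at least two of $w$. Define $G$ by
\[
\Big|\frac{d_0}n-p\Big|\le\eta,\qquad\Big|\frac{d_2}n-p\Big|\le\eta,\qquad
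\Big|\frac{D_0}n-\frac1e\Big|\le2\eta,\qquad\frac{D_2}n\le1-\frac2e+2\eta .
\]
The laws $\mathrm{Bin}(n,1/n)$ and Poisson$(1)$ are within $1/n\le\eta$ in total variation. Changing one of the $n$ draws changes each of $D_0,D_2$ by at most one. The inequalities of Hoeffding and McDiarmid therefore give $\PP(G^c)\le7e^{-2n\eta^2}$.

We claim that on $G$ the vector $\tilde v=nv/(n+d_2-d_0)$ is majorized by $w$. Both vectors have sum $n$. The partial sums of $w$ are concave in the index, and those of $\tilde v$ are piecewise linear with interior knots $d_2$ and $n-d_0$. It suffices to compare them at these knots.

On $G$ we have $d_0\le D_0$, so both partial sums equal $n$ at $n-d_0$. We also have $D_2\le0.29n\le d_2\le n-D_0$. The entries of $w$ after position $d_2$ are thus $n-D_0-d_2$ ones and $D_0$ zeros, and its partial sum at $d_2$ is $d_2+D_0$. That of $\tilde v$ is $2nd_2/(n+d_2-d_0)$, and
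\[
\frac{2nd_2}{n+d_2-d_0}-d_2=d_2\,\frac{n-d_2+d_0}{n+d_2-d_0}
\le n\Big(\frac1e-4\eta\Big)\frac{1+2\eta}{1-2\eta}\le n\Big(\frac1e-2\eta\Big)\le D_0 .
\]
This proves the claim.

A vector majorized by $w$ is a convex combination of permutations of $w$ \citep[Ch.~2]{MOA}. Hence there is a random permutation $\Pi$ with $\E[\Pi w\mid v,w]=\tilde v$ on $G$. Off $G$, let $\Pi$ be the identity. Take a uniform permutation $\Sigma$ independent of $(v,w,\Pi)$, and set
\[
V=\Sigma v,\qquad N=\Sigma\Pi w,\qquad\mathcal F=\sigma(v,w,\Sigma).
\]
By exchangeability, $V$ and $N$ have the required laws. On $G$ we have $\E[N\mid\mathcal F]=\Sigma\tilde v$, which is a positive multiple of $V$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Condition on the absolute values of $X^\circ$ and order them as $a_1\ge\dots\ge a_n$. Then $X_i^\circ=\epsilon_ia_i$ with independent uniform signs. Take one infinite sequence of uniform draws. Let $N'$ count the first $n$ draws and let $N$ count the first $\ell$, where $\ell$ is an independent Poisson$(n)$ variable. Write $S=\ip N{X^\circ}$ and $S'=\ip{N'}{X^\circ}$. It suffices to bound the probability that exactly one of $S,S'$ is nonpositive.

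Put $\Delta=N'-N$. Given $\ell$, each $|\Delta_i|$ is $\mathrm{Bin}(|\ell-n|,1/n)$. Hence $\E|\Delta_i|\le n^{-1/2}$ and $\E\Delta_i^2\le2n^{-1/2}$. Let $L=\lceil n^{1/3}\rceil$, and define $h\ge0$ by $Lh^2=\sum_{i>L}a_i^2$. Outside an event of probability at most $Ln^{-1/2}$, we have $\Delta_i=0$ for all $i\le L$. If $h=0$, then $S=S'$ outside that event and we are done.

Suppose $h>0$. The signs are independent of $\Delta$, so Chebyshev's inequality gives
\[
\PP\Big(\Big|\sum_{i>L}\Delta_i\epsilon_ia_i\Big|>h\Big)\le2Ln^{-1/2}.
\]
The probability in question is therefore at most $3Ln^{-1/2}+\PP(|S|\le h)$.

Write $\mathcal Q(Y;t)=\sup_y\PP(y\le Y\le y+t)$. The Kolmogorov--Rogozin inequality \citep[Ch.~2]{Petrov} states that, for independent $Y_i$ and $0<t_i\le t$,
\[
\mathcal Q\Big(\sum_iY_i;t\Big)\le Ct\Big(\sum_it_i^2\big(1-\mathcal Q(Y_i;t_i)\big)\Big)^{-1/2}.
\]
Apply it to the $Y_i=N_i\epsilon_ia_i$ with $a_i>0$, taking $t=2h$ and $t_i=\min(a_i,h)/2$. An interval of length $t_i$ contains at most one atom of $Y_i$, so $\mathcal Q(Y_i;t_i)=1/e$. Moreover $\sum_i\min(a_i,h)^2\ge Lh^2$: use the first $L$ terms if $a_L\ge h$, and the remaining terms otherwise. Thus $\PP(|S|\le h)\le CL^{-1/2}$, and the total is at most $Cn^{-1/6}$. \qed

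\subsection{Proof of Lemma~\ref{lem:tilt}}

\emph{The bound on $H$.} Let $c=2\ln2$ and $y>0$. Apply \eqref{eq:diag} with $\gamma=1/\ln2$ and $r=y^c$, and then Jensen's inequality in the coupling of Lemma~\ref{lem:poisson}:
\[
(1+y^c)^{1/\ln2}\le1+(e-2)y+y^2=e\,\E y^{V_1}\le e\,\E y^{N_1}=e^y .
\]
So $1+y^c\le2^y$. For $\lambda\ge0$ and $y_i=e^{-\lambda x_i}$, it follows that
\[
H(x)\le\E e^{-c\lambda\ip Bx}=\prod_i\frac{1+y_i^c}2\le2^{\sum_iy_i-n}.
\]
Taking the infimum over $\lambda$ gives $H(x)\le2^{-k}$, where $k=k(x)$.

\medskip\noindent
\emph{The bound on $U$.} If no $x_i$ is negative, then $n-k$ is the number of zeros of $x$, and $U(x)=(1-k/n)^n$. Otherwise the infimum defining $k$ is attained. At the minimizer, $\sum y_ix_i\le0$ and $\sum y_i\ln y_i=0$. Hence
\[
k=\sum_i\Lambda(y_i),\qquad\Lambda(y)=y\ln y-y+1\ge0 .
\]

Let $\eta=(1+k)^{-1/3}/10$ and $J=\{i:y_i<\eta\}$. For $i\in J$ we have $x_i>0$ and $\Lambda(y_i)\ge1/2$, so $|J|\le2k$. The sum $Y=\sum_{i\notin J}y_i$ is positive, and
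\[
n-k-2k\eta\le Y\le n,\qquad\sum_{i\notin J}y_ix_i\le0,\qquad\sum_{i\notin J}y_i\ln y_i\le2k\eta\ln(1/\eta).
\]
Draw $I_1,\dots,I_n$ independently from $J^c$ with probabilities $y_i/Y\ge\eta/n$, and put $S=\sum_jx_{I_j}$. Then $\E S\le0$. A centered summand $\zeta$ satisfies $\zeta^2\le(n/\eta)\E\zeta^2$, and so $\E\zeta^4\le(n/\eta)(\E\zeta^2)^2$. Thus \eqref{eq:fourth} applies to $S-\E S$ with $\kappa=3+1/\eta\le2/\eta$, and $\rho:=\PP(S\le0)\ge\eta/5$.

Let $T=\sum_j\ln y_{I_j}$. A change of measure, followed by the inequalities of Jensen and Cauchy--Schwarz, gives
\[
n^nU(x)\ge Y^n\,\E\big[e^{-T}\mathbf 1_{S\le0}\big]\ge Y^n\rho\exp\Big(-\E T-\sqrt{\operatorname{Var}(T)/\rho}\Big).
\]
Here $\E T\le(n/Y)\,2k\eta\ln(1/\eta)$ and $\operatorname{Var}(T)\le(n/Y)W$, where $W=\sum_iy_i\ln^2y_i$. Taking $n$-th roots and using $Y\le n$, we obtain
\[
nU(x)^{1/n}\ge Ye^{-E/Y}\ge Y-E,\qquad E=\ln(5/\eta)+2k\eta\ln(1/\eta)+\sqrt{5W/\eta}.
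\]

It remains to bound $W$. We have $y\ln^2y\le C\Lambda(y)\ln(2+y)$ on $(0,\infty)$, by continuity and the behavior at $0$, $1$ and $\infty$. Also $\Lambda(y_i)\le k$ implies $y_i\le\max(e^2,k)$. Hence $W\le Ck\ln(2+k)$, and
\[
n\big(1-U(x)^{1/n}\big)-k\le2k\eta+E\le C(1+k)^{2/3}\ln(2+k)\le C(1+k)^{3/4}.
\]
This completes the proof. \qed

\end{document}
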